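# ON BERRY'S CONJECTURE FOR THE BERNOULLI TWO-ARMED BANDIT: TWO COUNTEREXAMPLES TO JOSHI'S THEOREMS AND A PARTIAL PROOF

Claude

*Autonomous unpublished manuscript*

Two independent Bernoulli arms have priors proportional to $\rho^{r_0}(1-\rho)^{r_0'}d\mu(\rho)$ and $\lambda^{l_0}(1-\lambda)^{l_0'}d\mu(\lambda)$, and $n$ observations are to be allocated between them. Berry conjectured that it is optimal to begin with the first arm if $r_0+r_0'\le l_0+l_0'$ and $E\rho\ge E\lambda$. Joshi (1975) deduced this from a more general theorem. We show that his theorem is false, as is the theorem on posterior means used in its proof. The conjecture itself is neither proved in full nor refuted here. We prove it for every $\mu$ when $n\le4$. If the first prior has no atom at 1 and satisfies a doubling condition there, we prove it for all sufficiently large $n$. If that prior also has support $[0,1]$, we prove it for every $n$ once $l_0'-r_0'$ is sufficiently large. Every beta prior meets these conditions.

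*Key words and phrases.* Bernoulli two-armed bandit, finite horizon, interchange argument, association.

## 1. Introduction

The right arm $\mathscr R$ and the left arm $\mathscr L$ have independent success probabilities $\rho$ and $\lambda$, with distributions

$$dR(\rho)\propto\rho^{r_0}(1-\rho)^{r_0'}d\mu(\rho),\qquad dL(\lambda)\propto\lambda^{l_0}(1-\lambda)^{l_0'}d\mu(\lambda).\tag{1}$$

Write $m(P)$ for the mean of a distribution $P$, and $P(s,f)$ for its posterior after $s$ successes and $f$ failures. Let $\Delta_n(R,L)$ be the greatest expected number of successes in $n$ observations when one begins on $\mathscr R$, less the corresponding number for $\mathscr L$. Berry [1] proposed the following.

**CONJECTURE B.** *If $r_0+r_0'\le l_0+l_0'$ and $m(R)\ge m(L)$, then $\Delta_n(R,L)\ge0$ for every $n$.*

Joshi [6] published a proof. Starred numbers below refer to his paper. Our aim was a simpler proof at full strength, and **that aim is not attained**. His main result, Theorem 3.1\*, cannot be proved because it is false (Example 3.1). For Conjecture B, the special case that motivated it, we obtain only the following.

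* For arbitrary $\mu$, it holds if $n\le4$, and for larger $n$ if $m(L(n-3,1))\le m(R)$ (Theorem 3.1).
* Suppose $R$ has no atom at 1 and satisfies a doubling condition there. Then it holds if $\min(l_0'-r_0',1)\log n$ exceeds a constant depending only on $R$ (Theorem 3.2).
* Suppose also that $R$ has support $[0,1]$. Then it holds for every $n$ if $l_0'-r_0'$ exceeds a constant depending only on $R$. For each such $R$, at most finitely many counterexamples $(L,n)$ have $l_0-r_0$ and $l_0'-r_0'$ integers (Corollary 3.1).

Yu [8], writing in 2011, treats even the beta case as open, and we know of no later solution. The analogue for beta priors and geometric discounting is due to Gittins and Wang [4]. Yu [9] showed that, at a fixed mean, the optimal value decreases as a prior becomes relatively more log-concave; this does not determine the sign of $\Delta_n$. We recall that a correction to [6] appeared in the *Annals of Statistics* in 1985, but have not been able to consult it. We claim no priority for noticing that the argument of [6] fails.

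No result of [6] is used. From [1] we take the recursion

$$\Delta_n(R,L)=E\,\Delta_{n-1}^+(R',L)+E\,\Delta_{n-1}^-(R,L'),\qquad \Delta_1(R,L)=m(R)-m(L).\tag{2}$$

Here $R'$ and $L'$ are the random posteriors after one observation, $\Delta^+=\max(\Delta,0)$ and $\Delta^-=\min(\Delta,0)$. It has two consequences, also due to Berry.

**(M)** *In the likelihood ratio order, $\Delta_n(R,L)$ is nondecreasing in $R$ and nonincreasing in $L$.*

This follows from (2) by induction, because updating preserves that order, the order implies the order of the means, and $P(0,1)\le P\le P(1,0)$.

**(W)** *If $\Delta_n(R,L)<0$, then $\Delta_{n-1}(R,L(1,0))<0$. If $\Delta_n(R,L)\ge0$, then $\Delta_{n-1}(R(1,0),L)\ge0$.*

The first statement is immediate from (2) and (M). If the conclusion of the second failed, (M) would make the first expectation in (2) zero and the second negative.

Put $a=l_0-r_0$ and $b=l_0'-r_0'$, and assume the hypotheses of the conjecture, so that $a+b\ge0$. If $a\le0$, then $R\ge L$ in the likelihood ratio order, and (M) gives $\Delta_n(R,L)\ge\Delta_n(L,L)=0$. If $b\le0$, then $L\ge R$ in that order, and $m(R)\ge m(L)$ forces $L=R$. Outside the two examples we therefore assume

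$$a,b>0,\qquad dL=g\,dR,\qquad g(x)=Z^{-1}x^a(1-x)^b,\qquad m(R)\ge m(L),\tag{3}$$

where $Z$ is the normalizing constant. Every finite sequence of outcomes then has positive probability on both arms.

## 2. Posterior expectations of $\rho$ and $\lambda$

Theorem 2.1\* compares the posterior means one history at a time. It asserts that if $a,b\ge0$ and $m(L(s,f))\ge m(R)\ge m(L)$, then $m(R(s,f))\ge m(L(s,f))$.

**EXAMPLE 2.1.** Let $\mu$ have masses $16,12,1$ at $\frac14,\frac12,1$. Take $(r_0,r_0')=(0,0)$ and $(l_0,l_0')=(s,f)=(1,1)$. Then

$$m(L(1,1))=\tfrac{11}{28}\;>\;m(R)=\tfrac{11}{29}\;>\;m(L)=m(R(1,1))=\tfrac38 .$$

Thus Theorem 2.1\* is false. The inequalities are strict, so the atom at 1 may be moved slightly into the interior. The faulty step is the passage from (17)\* to (18)\*: the signs quoted there make one term of (17)\* nonpositive and the other nonnegative.

What we need is instead an averaged comparison. Its proof is the standard association argument of Esary, Proschan and Walkup [3], applied to a suitable weight.

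**THEOREM 2.1.** *Assume (3). If $K\ge0$ is continuous and symmetric on $[0,1]^2$ and nondecreasing in each argument, then*

$$E[(\rho-\lambda)K(\rho,\lambda)]\ge0.\tag{4}$$

**PROOF.** We may suppose that $R$ is not a point mass. For $x>y$ put

$$w(x,y)=(x-y)\int_y^xg(t)\,dt,\qquad \phi(x,y)=\frac{g(y)-g(x)}{\int_y^xg(t)\,dt},$$

and put $w=0$ for $x\le y$. Let $(X,Y)$ have distribution $c^{-1}w(x,y)\,dR(x)\,dR(y)$, where $c>0$ normalizes. By the symmetry of $K$,

$$E[(\rho-\lambda)K(\rho,\lambda)]=c\,E[\phi(X,Y)K(X,Y)].\tag{5}$$

Taking $K=1$ shows that $E\phi(X,Y)\ge0$. It therefore suffices to prove that $\phi(X,Y)$ and $K(X,Y)$ have nonnegative covariance.

The function $\phi$ is the average over $[y,x]$, with weight $g$, of the increasing function $-g'(t)/g(t)=b/(1-t)-a/t$. Hence $\phi$ is nondecreasing in each argument.

For any increasing $H$, the kernel $h(x,y)=(H(x)-H(y))^+$ satisfies

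$$h(x,y)h(x',y')\ge h(x,y')h(x',y)\qquad(x<x',\ y<y').$$

Since $w$ is a product of two such kernels, it satisfies the same inequality. The conditional distribution of $X$ given $Y=y$ therefore increases stochastically with $y$. So $E(\phi\mid Y)$ and $E(K\mid Y)$ are nondecreasing in $Y$. Both terms of

$$\operatorname{Cov}(\phi,K)=E\operatorname{Cov}(\phi,K\mid Y)+\operatorname{Cov}\big(E(\phi\mid Y),E(K\mid Y)\big)$$

are now nonnegative, by Chebyshev's inequality for two nondecreasing functions of one variable. ∎

## 3. Berry's conjecture

Under the hypotheses of the conjecture, Theorem 3.1\* asserts that

$$\Delta_n\big(R(s_1,f_1),L(s_2,f_2)\big)+\Delta_n^-\big(R(s_2,f_2),L(s_1,f_1)\big)\ge0\tag{6}$$

whenever $m(R(s_1,f_1))\ge m(R(s_2,f_2))\ge m(R)$. Corollary 3.1\* asserts that the first term is nonnegative.

**EXAMPLE 3.1.** Let $R$ and $L$ be uniform, and take $(s_1,f_1)=(1,1)$, $(s_2,f_2)=(0,0)$ and $n=2$. All the means in the hypotheses equal $\frac12$. With either first choice it is optimal to stay after a success and switch after a failure, so

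$$\Delta_2(R(1,1),L)=\left(\tfrac12+\tfrac12\cdot\tfrac35+\tfrac12\cdot\tfrac12\right)-\left(\tfrac12+\tfrac12\cdot\tfrac23+\tfrac12\cdot\tfrac12\right)=-\tfrac1{30}.$$

The second term of (6) is never positive. Hence Theorem 3.1\* and Corollary 3.1\* are both false.

*Note 3.1.* After (67)\*, the inductive hypothesis is applied with $R(s_1,f_1)$ and $L(s_2,f_2)$ as the initial distributions. This pair need not satisfy the information condition (56 iii)\*, and in the example it does not. For the same reason the example does not contradict Conjecture B.

We turn to the positive results. Regard each arm as carrying its own sequence of outcomes, revealed in order. Let $\pi$ be the optimal strategy that selects $\mathscr R$ exactly when the current value of $\Delta$ is nonnegative. By (W), $\pi$ never changes arms after a success.

Let $N$ be the total number of observations that $\pi$ takes on $\mathscr R$. Let $T$ be the number it takes on $\mathscr L$ before first using $\mathscr R$, with $T=n$ if it never does so. Then $T$ is a stopping time for the left sequence, and $N\le n-T$.

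The next lemma is an interchange argument, of the kind used in bandit problems since Bradt, Johnson and Karlin [2].

**LEMMA 3.1.** *Suppose $\Delta_n(R,L)<0$. For every stopping time $U$ of the right sequence with $1\le U\le n$,*

$$\Delta_n(R,L)\ge E[(\rho-\lambda)(U-N)^+].\tag{7}$$

**PROOF.** Take $U$ observations on $\mathscr R$ and store them. Then run $\pi$ from its beginning, answering its requests for $\mathscr R$ from the store while the store lasts. Stop when $n$ actual observations have been taken. This strategy begins on $\mathscr R$ and takes $\max(U,N)$ observations there, whereas $\pi$ is optimal and begins on $\mathscr L$. Any strategy taking a random number $M$ of observations on $\mathscr R$ has expected yield $E[\rho M+\lambda(n-M)]$. Subtracting the two yields gives (7). ∎

**THEOREM 3.1.** *For arbitrary $\mu$, the hypotheses of Conjecture B imply $\Delta_n(R,L)\ge0$ if* (i) *$n\le4$, or if* (ii) *$n>4$ and $m(L(n-3,1))\le m(R)$.*

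**PROOF.** We use induction on $n$, the case $n=1$ being (2). Suppose that $\Delta_n(R,L)<0$, and let $U$ be the stopping rule $T$ applied to the right sequence. We show that the right side of (7) is nonnegative, which is a contradiction.

By (M), changing a failure to a success cannot decrease $T$. So $S_j(x)=P(T>j\mid\lambda=x)$ is nondecreasing in $x$. Consequently

$$K_0(x,y)=E[(U+T-n)^+\mid\rho=x,\lambda=y]=\sum_{j=0}^{n-1}S_j(x)S_{n-1-j}(y)\tag{8}$$

satisfies the conditions of Theorem 2.1. Moreover $(U-N)^+=(U+T-n)^+$ outside the event

$$B=\{N<\min(U,n-T)\}.$$

If $P(B)=0$, Theorem 2.1 finishes the proof.

Suppose $P(B)>0$. On $B$, the strategy $\pi$ first returns to $\mathscr L$ after some number $i<U$ of observations on $\mathscr R$, where $1\le i\le n-1-T\le n-2$. By (W), the last of these observations is a failure. Since $U>i$, the rule $T$ does not stop after these $i$ outcomes. By (M),

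$$\Delta_{n-i}(R,L(i-1,1))<0.\tag{9}$$

In case (ii), both $m(L(i-1,1))$ and $m(L(n-4,2))$ are at most $m(R)$. The inductive hypothesis then applies to $R$ and $L(i-1,1)$ with horizon $n-i$, and contradicts (9).

In case (i), the inductive hypothesis excludes $i=1$, since $m(L(0,1))\le m(R)$. This leaves $n=4$, $i=2$ and $T=1$. Thus $B$ is the event that the left sequence begins with a failure and the right sequence begins with a success followed by a failure. On $B$ we have $N=2$ and $U\ge3$, so $(U-N)^+$ exceeds $(U+T-4)^+$ by one. The right side of (7) is therefore

$$E\big[(\rho-\lambda)\{K_0(\rho,\lambda)+\rho(1-\rho)(1-\lambda)\}\big].\tag{10}$$

By (9) and the case of horizon 2, $m(L(1,1))>m(R)\ge m(R(0,1))$. Hence $E[(\rho-\lambda)(1-\rho)\lambda(1-\lambda)]\le0$. Adding this term shows that (10) is at least $E[(\rho-\lambda)K(\rho,\lambda)]$, where

$$K(x,y)=K_0(x,y)+(x+y)(1-x)(1-y).$$

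It remains to check that this symmetric function is nondecreasing. The rule $T$ stops after an initial failure, continues after a success followed by a failure, and never stops after a success. So $S_1(x)=S_2(x)=x$, and $S_3(x)$ is either $2x^2-x^3$ or $x$. By (8), $K_0=S_3(x)+S_3(y)+2xy$, and

$$\frac{\partial K}{\partial x}=\{S_3'(x)+1-2x\}+2xy+y^2 .$$

The expression in braces is $(1-x)(1+3x)$ or $2(1-x)$, and so is nonnegative. Theorem 2.1 now shows that (10) is nonnegative. ∎

For long horizons we apply Lemma 3.1 with a different $U$. Put $F(u)=P(\rho\ge1-u)$.

**ASSUMPTION 3.1.** $F(0)=0$, and there is a constant $C_0$ such that $F(2u)\le C_0F(u)$ for all $u>0$.

This holds whenever $F(u)$ lies between two positive multiples of $u^\beta$ near zero, for some $\beta>0$. In particular it holds for every beta prior.

**THEOREM 3.2.** *Let $R$ satisfy Assumption 3.1. There is a constant $c=c(R)>0$ such that the hypotheses of Conjecture B imply $\Delta_n(R,L)\ge0$ whenever*

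$$\min(l_0'-r_0',\,1)\,\log n\ge c.$$

**PROOF.** Write $m=m(R)$ and $d=\min(b,1)$. The letter $C$ denotes positive constants depending only on $R$, which may change from line to line. Iterating the doubling condition gives $F(u)\ge C_0^{-1}u^\gamma$ for $0<u\le1$, where $\gamma=\log_2C_0$. In particular $F(u)>0$, and $0<m<1$.

*Step 1: the upper tail of $L$.* Choose $m<v_1<v_2<1$ with $p=R([v_1,v_2])>0$. Since $m(L)\le m$,

$$(v_1-m)\,p\,v_1^a(1-v_2)^b\le Z\,E(\lambda-m)^+\le Z\,E(m-\lambda)^+\le m^a .$$

Taking logarithms gives

$$a\le C(1+b).\tag{11}$$

Hence $Z\ge p\,v_1^a(1-v_2)^b\ge C_1^{-1-b}$ for some $C_1=C_1(R)\ge1$. It follows that $P(\lambda>1-u)\le C_1(C_1u)^bF(u)$. Use this for $u\le1/C_1$, and the trivial bound 1 for larger $u$. We obtain

$$P(\lambda>1-u)\le Cu^dF(u),\qquad 0<u\le1.\tag{12}$$

*Step 2: the interchange.* Suppose $\Delta_n(R,L)<0$, and let $2\le k\le n/2$. Let $A$ be the event that the right sequence begins with $k$ successes. Put $U=n$ on $A$, and otherwise let $U$ be the position of the first failure. Write

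$$G(y)=E[\rho^k(\rho-y)^+].$$

On $A$ we have $T\le U-N\le n$. So $A$ contributes at least $E[G(\lambda)T]-nE[\rho^k(\lambda-\rho)^+]$ to (7).

Off $A$, (W) gives $N\ge U$ unless $T>n-k$. Also $\lambda-\rho\le1-\rho$, and $E[(1-\rho)U;A^c]\le1$ by the formula for the mean of a geometric variable. Since $(\rho,U,1_A)$ is independent of $T$, the complement of $A$ contributes at least $-P(T>n-k)$.

Finally, $T\ge\frac12+\frac n4\,1\{T>n-k\}$. Combining these estimates gives

$$\Delta_n(R,L)\ge\tfrac12EG(\lambda)-P\{nG(\lambda)<4\}-nE[\rho^k(\lambda-\rho)^+].\tag{13}$$

*Step 3: the choice of $k$.* Let $k$ be the largest integer with $nF(1/k)\ge16k$. By maximality and doubling,

$$16k\le nF(1/k)\le32C_0k.\tag{14}$$

Thus $k\le n/16$ and $n\le Ck^{1+\gamma}$. Taking $c$ large, we may assume that $k\ge2/(1-m)$.

We estimate the three terms of (13), using $(1-1/k)^k\ge\frac14$. Since $G$ is convex and nonincreasing,

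$$EG(\lambda)\ge G(m)\ge\tfrac18(1-m)F(1/k).$$

If $y\le1-2/k$, then $nG(y)\ge nF(1/k)/(4k)\ge4$. Hence, by (12) and doubling,

$$P\{nG(\lambda)<4\}\le P(\lambda>1-2/k)\le Ck^{-d}F(1/k).$$

For the last term put $q=1-\rho$. By (12), $E[(\lambda-\rho)^+\mid\rho]\le Cq^{1+d}F(q)$. Split the range of $kq$ at $1,2,4,\dots$ and use $\rho^k\le e^{-kq}$. This gives

$$nE[\rho^k(\lambda-\rho)^+]\le Cnk^{-1-d}F(1/k)^2\Big(1+\sum_{j\ge1}(2C_0)^{2j}e^{-2^{j-1}}\Big)\le Ck^{-d}F(1/k),$$

where the last step uses (14). Therefore

$$\Delta_n(R,L)\ge F(1/k)\left\{\tfrac1{16}(1-m)-Ck^{-d}\right\}.$$

Since $n\le Ck^{1+\gamma}$ and $d\le1$, the right side is positive once $d\log n$ exceeds a constant depending only on $R$. This contradicts $\Delta_n(R,L)<0$. ∎

**COROLLARY 3.1.** *Let $R$ satisfy Assumption 3.1 and have support $[0,1]$. There is $b_0=b_0(R)$ such that Conjecture B holds for every $n$ whenever $l_0'-r_0'\ge b_0$. For this $R$, at most finitely many counterexamples $(L,n)$ have $l_0-r_0$ and $l_0'-r_0'$ integers.*

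**PROOF.** For $b\ge1$, Theorem 3.2 leaves only finitely many horizons. If the first assertion failed, there would be a fixed $n\ge2$ and priors $L_i$ satisfying (3), with $b_i\to\infty$ and $\Delta_n(R,L_i)<0$.

Pass to a subsequence along which the modes $a_i/(a_i+b_i)$ of the functions $g_i$ converge, say to $t$. As $R$ charges every interval, $L_i$ converges weakly to the point mass $\delta_t$, and $t\le m(R)$. The advantage $\Delta_n$ is a difference of two maxima of finitely many integrals of polynomials, so it is weakly continuous. Hence $\Delta_n(R,\delta_t)\le0$.

Let $V_j$ be the optimal yield of $j$ observations for the pair $(R,\delta_t)$. Beginning on the known arm yields $t+V_{n-1}$. Since $t\le m(R)$, some optimal strategy for $n-1$ observations uses $\mathscr R$ with positive probability. Follow it, and take the last observation on the arm with the larger posterior mean. With positive probability $\mathscr R$ has been used and has shown only successes, and its posterior mean then exceeds $t$. So $V_n>V_{n-1}+t$. This means $\Delta_n(R,\delta_t)>0$, a contradiction.

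A counterexample with integer $a$ and $b$ must now have $1\le b<b_0$, $1\le a\le C(1+b_0)$ by (11), and $n<e^c$. There are finitely many such triples. ∎

## 4. Concluding remarks

Conjecture B for arbitrary $\mu$ and $n$ remains unsettled by this paper, even for beta priors. The proof of Theorem 3.1 locates the difficulty. For any $n$, the argument is complete if $P(B)=0$. On $B$, however, the optimal strategy leaves $\mathscr R$ for a previously abandoned $\mathscr L$, after outcomes that would not have made it leave $\mathscr L$ for an untried $\mathscr R$. We have been able to absorb the contribution of this event only when $n=4$.

In Theorem 3.2, the condition $m(R)\ge m(L)$ serves only to make the constants independent of $L$. For a fixed pair (1) with $R$ satisfying Assumption 3.1, the same proof, together with (M) when $a\le0$, shows that $r_0'<l_0'$ implies $\Delta_n(R,L)\ge0$ for all large $n$. This preference for the arm with fewer failures is the subject of Berry's Conjecture A; see Jacko [5]. Kelly [7] obtained the corresponding rule for geometric discounting as the discount factor tends to one.
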